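# Large Dimensional Empirical Likelihood with Pseudo-Observations at a Fixed or Diverging Distance

Claude

*Autonomous unpublished manuscript*

**Abstract:** The balanced adjusted empirical likelihood for a mean adds two pseudo-observations whose distance from the data is set by a parameter $s$. For $p/n\to c\in(0,1)$, Chen, Pan, Yang, and Zhou (2015) proved that the log likelihood-ratio statistic at the true mean is asymptotically normal, assuming four moments and $s/n^{3/2}\to\infty$. For invertible linear transforms of independent components with uniformly integrable third moments, we prove a normal limit for every sequence $s$ bounded away from zero, fixed $s$ included. The centering and scale depend only on $(n,p,s)$. In this model the statistic is asymptotically equivalent to Hotelling's $T^2$ if and only if $s\to\infty$, and the earlier normalization is valid if and only if $s/n^{5/4}\to\infty$. For triangular arrays, the moment exponent three cannot be lowered.

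*Key words and phrases:* Central limit theorem, empirical likelihood, large dimensional data, universality.

## 1. Introduction

The empirical likelihood (EL) of Owen (1990) tests a value of the mean by reweighting the sample. In fixed dimension $p$ its log ratio statistic has a $\chi^2_p$ limit. The corresponding normal limit, with mean $p$ and variance $2p$, was obtained for $p=o(n^{1/3})$ by Hjort, McKeague, and Van Keilegom (2009), and for rates approaching $n^{1/2}$ by Chen, Peng, and Qin (2009). Shen and Xu (2026) reached $p=o\{(n/\log n)^{2/3}\}$ for sub-Gaussian data.

When $p$ is proportional to $n$, the true mean may lie outside the convex hull of the sample (Tsao (2004)). Building on Chen, Variyath, and Abraham (2008), Emerson and Owen (2009) removed this obstacle by adding two points at a distance controlled by a parameter $s$. The result is the balanced adjusted empirical likelihood (BAEL). They worked with moderate fixed $s$, and showed that the rescaled statistic tends to Hotelling's $T^2$ as $s\to\infty$ for fixed data.

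Chen, Pan, Yang, and Zhou (2015), henceforth CPYZ, extended this equivalence to $p/n\to c\in(0,1)$ under four moments and $s/n^{3/2}\to\infty$. Asymptotic normality then followed from the theorem of Pan and Zhou (2011) for $T^2$. Cui, Li, Yang, and Zhou (2020) treated $c\ge1$ with differently placed points, again at a diverging distance. In both papers the added points are so remote that the likelihood ratio reduces to a quadratic form. We know of no published limit law for BAEL with bounded $s$ in proportional dimension.

In this paper we remove the growth condition on $s$ for all $c\in(0,1)$, and lower the moment assumption of the independent component model from four to three. For bounded $s$ we show that the statistic has a fluctuation that $T^2$ does not explain, so no approximation by $T^2$ can give the result. We also find the exact leading error in the theorem of CPYZ.

Our centering comes from scalar equations of a kind familiar from high-dimensional regression (El Karoui et al. (2013), Thrampoulidis, Abbasi, and Hassibi (2018)). Leaving out one row or column also comes from that literature. Montanari and Saeed (2022) proved first-order universality of optimal values, and Louart (2026) proved normality of linear functionals of regularized minimizers. Here we need the fluctuations of the optimal value itself, for a singular loss without regularization.

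Section 2 states the results, and the Appendix contains the proofs.

## 2. Balanced Adjusted Empirical Likelihood

Let $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^p$ have mean $\mu$, sample mean $\bar{\mathbf x}$, and sample covariance matrix $\mathbf S$ with divisor $n-1$. Put
$$r^2=T^2/n=(\bar{\mathbf x}-\mu)^\top\mathbf S^{-1}(\bar{\mathbf x}-\mu).$$
The pseudo-observations are
$$\mathbf x_{n+1}=\mu-\frac sr(\bar{\mathbf x}-\mu),\qquad \mathbf x_{n+2}=\mu+\Big(2+\frac sr\Big)(\bar{\mathbf x}-\mu),$$
and the log BAEL statistic is
$$W(\mu)=-2\max\Big\{\sum_{i=1}^{n+2}\log\{(n+2)\omega_i\}:\ \omega_i>0,\ \sum_i\omega_i=1,\ \sum_i\omega_i\mathbf x_i=\mu\Big\}.$$
It is defined when $\mathbf S$ is invertible and $\bar{\mathbf x}\ne\mu$. Under the conditions below, this has probability tending to one.

### 2.1. Normal approximation

Let $c_n=p/n$, $r_0^2=c_n/(1-c_n)$, $a=s/r_0$, and
$$h_a(m)=\log(1-am)+\log\{1+(a+2)m\}.$$
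Let $G\sim N(0,1)$. Given $\alpha,\gamma>0$ and $\tau\in\mathbb R$, define $Y=Y(G)>-1$ and $U=U(G)$ by
$$Y=\alpha G+\gamma U,\qquad U=\frac1{1+Y}-\tau .\tag{2.1}$$
Thus $1+Y$ is the positive root of $x^2-(1+\alpha G-\gamma\tau)x-\gamma$. With $m=EY$, choose $(\alpha,\gamma,\tau)$ so that $0<m<1/a$ and
$$E(GY)=(1-c_n)\alpha,\qquad EY^2=(1-c_n)\alpha^2,\qquad n\tau=-h_a'(m).\tag{2.2}$$
Finally, set $H=\log(1+Y)-\tau Y-\gamma U^2/2$ and
$$B=nE\log(1+Y)+h_a(m),$$
$$\nu^2=\operatorname{Var}H-\frac{c_n\alpha^4}{2\gamma^2}-\frac{m^4}{2c_n(1-c_n)\gamma^2},\qquad 
\sigma^2=\nu^2+\frac{m^2(1-\tau m)^2}{2c_n(1-c_n)} .$$
These quantities depend only on $(n,p,s)$ and involve only one-dimensional integrals. The standardized statistics are
$$\mathcal W_n=\frac{W(\mu)-2B}{2\sigma\sqrt n},\qquad 
\mathcal T_n=\sqrt{\frac{n(1-c_n)^3}{2c_n}}\,(r^2-r_0^2).$$

**Theorem 1.** *Assume the following.*

1. *$\mathbf x_i=\Gamma\mathbf z_i+\mu$, where $\Gamma$ is an invertible $p\times p$ matrix and the $np$ components $z_{ij}$ are independent with mean 0 and variance 1.*
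2. *The variables $|z_{ij}|^3$, whose laws may depend on $i,j,n$, are uniformly integrable.*
3. *$c_n\to c\in(0,1)$, and $s=s_n$ is nonrandom with $\inf_ns_n>0$.*

*Then, for large $n$, (2.2) has a unique solution, $\nu^2\ge0$, $\sigma>0$, and*
$$\mathcal W_n\xrightarrow{d}N(0,1).\tag{2.3}$$
*Along any subsequence on which $\nu/\sigma\to\vartheta$, the pair $(\mathcal W_n,\mathcal T_n)$ converges to a bivariate normal law with standard margins and correlation $(1-\vartheta^2)^{1/2}$. Moreover, $\mathcal W_n-\mathcal T_n\to0$ in probability if and only if $s\to\infty$.*

**Remark 1.** For components with one fixed law, Condition 2 is $E|z_{11}|^3<\infty$. No bound on the eigenvalues of $\Gamma\Gamma^\top$ is needed. The theorem covers fixed $s$ with $c>1/2$, where the ordinary EL breaks down.

The exponent in Condition 2 is the smallest possible.

**Proposition 1.** *There exist $c\in(0,1)$, a fixed $s>0$, and i.i.d. symmetric components with variance 1 and a law depending on $n$, such that $\sup_nE|z_{11}|^q<\infty$ for all $q\in(0,3)$, but $\mathcal W_n\to+\infty$ in probability when $c_n\to c$.*

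### 2.2. Calibration by Hotelling's $T^2$

Write $\varsigma=2s^2W(\mu)/(n+2)^2$. CPYZ proved that $\varsigma-r^2=o_p(n/s)+o_p(1/n)$ when $s/n^{3/2}\to\infty$. The next result is deterministic.

**Theorem 2.** *Let $\ell=(n+2)r/s$. For every $s>0$ and every data set for which $W(\mu)$ is defined,*
$$r^2-\varsigma\ge r^2\min(1/4,\ \ell^2/128)>0.\tag{2.4}$$
*If $s/n\to\infty$, then, uniformly over data sets with $r$ in a fixed compact subset of $(0,\infty)$,*
$$r^2-\varsigma=\Big(\frac{2r^3}{s}+\frac{(n+2)^2r^4}{8s^2}\Big)\{1+o(1)\}.\tag{2.5}$$

**Corollary 1.** *Under the conditions of Theorem 1, $\{n(1-c_n)^3/(2c_n)\}^{1/2}(\varsigma-r_0^2)\xrightarrow{d}N(0,1)$ if and only if $s/n^{5/4}\to\infty$.*

**Remark 2.** CPYZ observed numerically that $r^2>\varsigma$, and (2.4) proves this. For the first row of their Table 2, the leading term of (2.5) is $4.18\times10^{-4}$ and the reported difference is $4.17\times10^{-4}$. To our knowledge, the rate $n^{5/4}$ first occurs in Cui et al. (2020), as a sufficient condition for their statistic.

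## Appendix

Throughout, $n$ is large. Constants $C$ depend only on $c$, $\inf s_n$, and the third-moment bound, and $\asymp$ means comparable up to such constants. We set $\log x=-\infty$ for $x\le0$, and write $\mathbf 1$ for the vector of ones and $\bar y$ for the average of the coordinates of $y$.

**Lemma A.1** (McCoy and Tropp (2014); Amelunxen et al. (2014), (5.10) and Proposition 5.9). *Let $\mathcal K\subset\mathbb R^n$ be a closed convex cone that is either $\{0\}$ or not a subspace. There is a random variable $N\in\{0,\dots,n\}$ with the following properties. The squared length of the projection of $g\sim N(0,I_n)$ on $\mathcal K$ has the mixture law $\chi^2_N$. For a uniformly distributed subspace $V$ of dimension $0<p<n$,*
$$P(N>n-p)\le P(V\cap\mathcal K\ne\{0\})\le P(N\ge n-p).$$

We also use the following fact.

**(UI)** If independent centered variables have uniformly integrable cubes, then so do their linear combinations with coefficient vectors of bounded Euclidean norm.

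To see this, split each variable into a bounded centered part and a centered part that is small in $L^3$. Then apply the Marcinkiewicz–Zygmund inequality in $L^4$ and $L^3$, respectively.

**The dual problem.** Let $Z=(z_{ij})$, let $V\subset\mathbb R^n$ be its column space, and let $P_V$ be the projection on $V$. Put $\psi(x)=x-\log(1+x)$, $\phi(v)=\psi(v-1)$, and
$$Jy=J_ay=(y,\,-a\bar y,\,(a+2)\bar y),\qquad \Psi_a(y)=\sum_{i=1}^{n+2}\log\{1+(Jy)_i\},\qquad L_a(V)=\max_{y\in V}\Psi_a(y).$$
Let $\varepsilon^2=\min(1/a,n/a^2)$, so that $\varepsilon\le C$. We have
$$\Psi_a(y)=(n+2)\bar y-\sum_{i\le n}\psi(y_i)-\psi(-a\bar y)-\psi((a+2)\bar y).\tag{A.1}$$
Since $\psi(-x)\ge x^2/2$ for $x\geq0$, on the compact set $\{\Psi_a\ge0\}$ we have $0\le\bar y\le C\varepsilon^2$. Hence $0\le L_a\le Cn\varepsilon^2$.

For $v\in(0,\infty)^{n+2}$ and $y$ in the domain of $\Psi_a$,
$$\sum_i\phi(v_i)+v^\top Jy-\Psi_a(y)=\sum_i\phi\big(v_i\{1+(Jy)_i\}\big)\ge0.\tag{A.2}$$
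At the maximizer $y$, the vector with entries $v_i=1/\{1+(Jy)_i\}$ satisfies $J^\top v\perp V$, and therefore $\sum v_i=n+2$. Thus $L_a(V)=\min\{\sum\phi(v_i):J^\top v\perp V\}$. Taking $v_i=(n+2)\omega_i$ gives the first identity below, and the Sherman–Morrison formula gives the second:
$$W(\mu)=2L_{s/r}(V),\qquad r^2=\frac{n-1}{n}\,\frac{\rho}{1-\rho},\quad\text{where }\rho=\frac{\|P_V\mathbf 1\|^2}{n}.\tag{A.3}$$

We shall need to vary $a$. For $0\le m<1/a$, let $v_+=1/(1-am)$ and $v_-=1/\{1+(a+2)m\}$. For $\tilde a=ae^t$ with $|t|\le1/C$, put
$$\tilde v_+=1+(v_+-1)a/\tilde a,\qquad \tilde v_-=1+(v_--1)(a+2)/(\tilde a+2).$$
Then $\tilde a\tilde v_+-(\tilde a+2)\tilde v_-=av_+-(a+2)v_-$. We have $v_\pm\ge1/C$, and $(v-1)^2/v\le C\phi(v)$ in that range. Taylor's formula therefore gives
$$\phi(\tilde v_+)+\phi(\tilde v_-)=\{\phi(v_+)+\phi(v_-)\}\{1+O(t^2)\}-t\,am(v_+-v_-).\tag{A.4}$$

**Lemma A.2.** *System (2.2) has a unique solution. It satisfies $\alpha\asymp m\asymp B/n\asymp\sigma\asymp\varepsilon^2$, $\gamma\asymp1$, $|\tau|\le C$, and $|Y|+|U|\le C\alpha(1+|G|)$. Also $0\le\nu^2\le C\alpha^4$, and $\nu/\sigma$ is bounded away from zero along any subsequence on which $s$ is bounded.*

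*Proof.* We maximize $\mathcal B(Y)=nE\log(1+Y)+h_a(EY)$ over the closed convex cone $\mathcal C$ of square-integrable functions of $G$ satisfying $E(GY)\ge(1-c_n)^{1/2}\|Y\|_2$. For $Y\in\mathcal C\setminus\{0\}$, Hölder's inequality gives
$$(1-c_n)^{1/2}\le\kappa+\{3P(|Y|\ge\kappa\|Y\|_2)\}^{1/4}.$$
So $P(|Y|\ge\kappa\|Y\|_2)\ge\kappa$ for a small constant $\kappa$. Since $\psi(x)\ge\min(x^2,|x|)/4$,
$$\min(\|Y\|_2^2,\|Y\|_2)\le CE\psi(Y).\tag{A.5}$$
If $\mathcal B(Y)\ge0$, the analogue of (A.1) gives $E\psi(Y)\le CEY\le C\varepsilon^2$, so $\|Y\|_2\le C$. The functional $\mathcal B$ is strictly concave, and is upper semicontinuous by Fatou's lemma. By weak compactness it has a unique maximizer $Y$, with mean $m$ and value $B$.

There is a function $Y_0$ with $EY_0=1$ and $|Y_0|\le C$ that satisfies the cone inequality strictly: take one plus a large multiple of a truncation of $G$. For $t$ a small multiple of $\varepsilon^2$,
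$$\mathcal B(tY_0)\ge nt-C(n+a^2)t^2\ge nt/2.$$
As $B\le(n+2)m$, we get $B/n\asymp m\asymp\varepsilon^2$. Moreover $E\psi(Y)\le Cm^2$. For small $m$ this follows by comparison with $mY_0$, and otherwise from $E\psi(Y)\le Cm$. By (A.5), $\|Y\|_2\asymp m$.

Slater's condition provides a multiplier $\beta\ge0$. Put $n\tau=-h_a'(m)$. Bounded perturbations of $Y$ on the sets $\{Y>-1+1/k\}$ give
$$(1+Y)^{-1}-\tau=\beta\{(1-c_n)^{1/2}Y/\|Y\|_2-G\}.$$
If $\beta=0$, then $Y$ is constant, hence zero, which contradicts $B>0$. So $\beta>0$ and the constraint is active. This gives (2.1) and (2.2) with $\alpha=\|Y\|_2/(1-c_n)^{1/2}$ and $\gamma=\alpha/\beta$. Conversely, any solution of (2.2) satisfies these sufficient optimality conditions, and $Y$ determines $(\alpha,\gamma,\tau)$. This proves uniqueness.

From (2.1) and (2.2),
$$EU=\frac m\gamma,\quad E(GU)=-\frac{c_n\alpha}\gamma,\quad EU^2=\frac{c_n\alpha^2}{\gamma^2},\quad E(UY)=0,\quad E\frac1{1+Y}=\tau+\frac m\gamma=1-\tau m.\tag{A.6}$$
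We have $Y'=\alpha/\{1+\gamma(1+Y)^{-2}\}$, and Stein's identity gives $EY'=(1-c_n)\alpha$. The bound $E\psi(Y)\le C$ makes $\log(1+Y)$ tight, so $\gamma\asymp1$. Then $|\tau|\le C$ by (A.6). The Lipschitz constants and $L^2$ norms of $Y$ and $U$ are at most $C\alpha$, which gives the pointwise bound.

Let $U_k$ be the coefficients of $U$ in the orthonormal Hermite basis. Put $\Xi=\sum_{k\ge2}U_k^2$ and $\Omega=U_0^2+\Xi=c_n(1-c_n)\alpha^2/\gamma^2$. Since $H'=\alpha U$, we have $\operatorname{Var}H=\alpha^2\sum_{k\ge0}U_k^2/(k+1)$. With (A.6) this yields
$$\nu^2=\alpha^2\Big\{\sum_{k\ge2}\frac{U_k^2}{k+1}-\frac{\Xi^2}{2\Omega}\Big\}.$$
The variable $-\gamma U'/\alpha$ lies in $(0,1)$ and has mean $c_n$. Hence $\sum_{k\ge2}kU_k^2=\operatorname{Var}U'\le\Omega$, and $\sum_{k\ge2}(k+1)U_k^2\le3\Omega/2$. By the Cauchy–Schwarz inequality,
$$\alpha^2\Xi^2/(6\Omega)\le\nu^2\le\alpha^2\Xi/3\le C\alpha^4 .$$
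Jensen's inequality gives $1-\tau m\ge1/(1+m)$, so $\sigma\asymp\alpha$. If $s$ is bounded, every limit point of $(\alpha,\gamma,\tau)$ has $\alpha,\gamma>0$. The limiting $U$ is strictly decreasing and bounded below, so it is not affine. Therefore $\Xi$ is bounded away from zero. ∎

The next lemma combines the small-ball method of Mendelson (2015), the sparse/spread dichotomy of Rudelson and Vershynin (2008), and random rounding as in Livshyts (2021). Put $c_0=\min(c,1-c)/2$.

**Lemma A.3.** *Let $Z$ be $n\times k$, with $c_0n\le k\le(1-c_0)n$. Suppose its entries are independent, with mean 0, variance 1, and bounded third absolute moments. There is $\kappa\in(0,c_0)$ such that the following hold with probability at least $1-e^{-\kappa n}$.*

*(P1) For all $\lambda$, at least $\kappa n$ indices satisfy $|(Z\lambda)_i|\ge\kappa\|\lambda\|$.*

*(P2) For all $w$ with $Z^\top w=0$ and all $t\in\mathbb R$, at least $\kappa n$ indices satisfy $|w_i-t|\ge\kappa\|w\|/\sqrt n$.*

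*Proof.* Let $\mathcal S_l$ be the set of unit vectors in $\mathbb R^l$ within distance $\kappa_1$ of a vector that is constant outside at most $\kappa_1l$ coordinates. Let $Z_{\cdot j}$ be the columns of $Z$. The Paley–Zygmund inequality gives $E\min(1,|Z_{\cdot j}^\top w|)\ge2c_1>0$ for all unit $w$.

Let $h=k^{-1/2}\sum_j\pm Z_{\cdot j}$, with independent random signs. Each $w\in\mathcal S_n$ is the sum of a constant vector and a $\kappa_1n$-sparse vector, both of norm at most $C$, and a vector of norm at most $\kappa_1$. Hence
$$E\sup_{w\in\mathcal S_n}|h^\top w|\le CE\{n^{-1/2}|\mathbf 1^\top h|+(\kappa_1n)^{1/6}\|h\|_{\ell_3}+\kappa_1\|h\|\}\le C(1+\kappa_1^{1/6}\sqrt n).$$
Fix $\kappa_1$ small. Symmetrization, contraction, and the bounded differences inequality give
$$\inf_{w\in\mathcal S_n}\sum_j\min(1,|Z_{\cdot j}^\top w|)\ge c_1k$$
outside an event of exponentially small probability. Then $\mathcal S_n$ contains no null vector of $Z^\top$, which gives (P2). The same argument for $Z^\top$ gives (P1) for $\lambda\in\mathcal S_k$.

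Now let $\lambda\notin\mathcal S_k$ be a unit vector. Its coordinates of modulus at most $(\kappa_1k)^{-1/2}$ form a subvector of norm at least $\kappa_1$. For $\eta<\kappa_1/2$, round the coordinates of $\lambda$ independently and without bias to neighbouring multiples of $\eta/\sqrt k$, obtaining $\tilde\lambda$. Over the rounding, $\mathbf z_i^\top(\lambda-\tilde\lambda)$ has mean square at most $\eta^2\|\mathbf z_i\|^2/k$.

Outside an event of exponentially small probability, all but $c_0n/8$ rows have $\|\mathbf z_i\|^2\le16k/c_0$. Some rounding then satisfies $|\mathbf z_i^\top(\lambda-\tilde\lambda)|\le C\eta$ for all but $c_0n/4$ rows. If fewer than $c_0n/4$ rows have $|\mathbf z_i^\top\lambda|\ge\eta$, it follows that $|\mathbf z_i^\top\tilde\lambda|\le C\eta$ for at least $(1-c_0/2)n$ rows.

For fixed $\tilde\lambda$, each row has this property with probability at most $C\eta$, by the Berry–Esseen theorem applied to the subvector above. There are at most $(C/\eta)^k$ possible $\tilde\lambda$. The total probability is at most
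$$2^n(C/\eta)^k(C\eta)^{(1-c_0/2)n}\le(C\eta^{c_0/2})^n.$$
Take $\eta$ small. ∎

The next lemma is deterministic. Its proof uses Kashin-type representations (Lyubarskii and Vershynin (2010)) and the primal–dual Newton step of interior-point methods.

**Lemma A.4.** *Let $Z$ have the dimensions in Lemma A.3 and satisfy (P1) and (P2). Let $y$ maximize $\Psi_a$ on $V$, and put $v_i=1/\{1+(Jy)_i\}$, $u=J^\top v$, and $D=\operatorname{diag}(v)$. Let $A=\Pi DJ$, where $\Pi$ is the orthogonal projection on $(DJV)^\perp$.*

*(a) $\|u\|\le C\varepsilon\sqrt n$, $\max_{i\le n}|v_i-u_i|\le C$, $\|A\|\le C$, and $\operatorname{tr}A^\top A\ge n/C$.*

*(b) $|u_i|\le C(\varepsilon+|\mathbf z_i^\top\lambda^{(i)}|)$, where $\lambda^{(i)}$ is a function of the other rows only and $\|\lambda^{(i)}\|\le C\varepsilon$.*

*(c) If $(Z,\zeta)$ satisfies (P1), then $\|A\zeta\|^2\ge n/C$. Put $\Delta=L_a(V+\mathbb R\zeta)-L_a(V)$ and $\delta=(u^\top\zeta)A\zeta/\|A\zeta\|^2$. Then*
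$$0\le\Delta\le C(u^\top\zeta)^2/n\qquad\text{if }|u^\top\zeta|\le n/C,$$
$$\Delta=\tfrac12\|\delta\|^2+\tfrac13\sum\delta_i^3+O\Big(\sum\delta_i^4\Big)\qquad\text{if }\|\delta\|_\infty\le\tfrac12 .$$

*(d) The bounds on $u$ and $A$ in (a)–(c) also hold for $A=I_n-P_V$, $u=A\mathbf 1$, and $\varepsilon=1$. With these choices, adding $\zeta$ increases $n\rho/2$ by exactly $(u^\top\zeta)^2/(2\|A\zeta\|^2)$.*

*Proof.* (a) We have $\sum\phi(v_i)=L_a\le Cn\varepsilon^2$. So there is a set $I\subset\{1,\dots,n\}$, omitting at most $\kappa n/4$ indices, on which $v_i\asymp1$ and $|v_i-1|+|y_i|\le C\varepsilon$. Also $u_i=v_i-\hat\tau$ for a scalar $\hat\tau$, and $u\perp V$. Property (P2) with $t=1-\hat\tau$ gives $\|u\|\le C\varepsilon\sqrt n$. It follows that $|1-\hat\tau|\le C\varepsilon$.

We claim that if $I_1$ omits at most $\kappa n/2$ indices and $x\in\mathbb R^n$, then there is a vector $d$ with
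$$x-d\in V,\qquad \operatorname{supp}d\subset I_1,\qquad \bar d=0,\qquad \|d\|_\infty\le C\|x\|/\sqrt n.\tag{A.7}$$
Indeed, the set $\{d:\operatorname{supp}d\subset I_1,\ \bar d=0,\ \|d\|_\infty\le1\}$ has support function $\min_t\sum_{I_1}|w_i-t|$. By (P2), this is at least $\kappa^2\sqrt n\|w\|/2$ on $V^\perp$. The projection of the set on $V^\perp$ therefore contains the ball of radius $\kappa^2\sqrt n/2$, which proves the claim.

With $I_1=I$, we get $\|Ax\|\le\|DJd\|\le C\|x\|$. In the other direction,
$$\|Ax\|^2\ge C^{-1}\min_\lambda\sum_{i\in I}(x-Z\lambda)_i^2.\tag{A.8}$$
Taking traces gives $\operatorname{tr}A^\top A\ge(|I|-k)/C\geq n/C$.

(b) Write $x^\circ$ for $x$ with its $i$th coordinate set to zero. Let $\lambda^{(i)}$ be the least-norm maximizer of $\Psi_a((Z\lambda)^\circ)$ over $\|\lambda\|\le C_1\varepsilon$, where $C_1$ is a large constant. It is defined for any matrix and does not depend on row $i$. Put $\hat y_i=\mathbf z_i^\top\lambda^{(i)}$.

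We may assume that $|u_i|\ge M\varepsilon$ for a large constant $M$. Then $u_i$ and $y_i$ have opposite signs. We also have $|y_i|\le Cn\varepsilon/M$. Indeed, if $y_i\le1$, then $|y_i|\le2|v_i-1|\le C\varepsilon\sqrt n$. If $y_i>1$, then $y_i\le4\psi(y_i)\le Cn\varepsilon^2$ by (A.1), while $M\varepsilon\le|u_i|\le C$.

The concave function $\Psi_a(x)-\log(1+x_i)$ has gradient $u-v_ie_i$ at $y$. As $u\perp V$, every $x\in V$ satisfies
$$\Psi_a(x^\circ)\le K-u_ix_i,\qquad K=\Psi_a(y)-\log(1+y_i)+v_iy_i.\tag{A.9}$$

We construct a point at which (A.9) is nearly an equality. Let $\theta=-\eta u_i$, where $\eta>0$ is a small constant, and let $I_1=I\setminus\{i\}$. Apply (A.7) to $\theta e_i+y_i\mathbf 1_{I_1}/|I_1|$. This produces $w\in V$, supported on $I_1\cup\{i\}$, with
$$w_i=\theta,\qquad \sum_{j\ne i}w_j=y_i,\qquad \max_{j\ne i}|w_j|\le C\Big(\frac{|\theta|}{\sqrt n}+\frac{|y_i|}n\Big)\le C\varepsilon\Big(\eta+\frac1M\Big).$$
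By (P1), $y+w=Z\lambda$ with $\|\lambda\|\le C_1\varepsilon$. The vectors $(y+w)^\circ$ and $y$ have the same mean, so the two pseudo-observation terms agree. Taylor's formula on $I_1$ gives
$$\Psi_a((y+w)^\circ)\ge K-u_i(y_i+\theta)-C(\theta^2+y_i^2/n).$$
The left side is at most $K-u_i\hat y_i$, by optimality of $\lambda^{(i)}$ and (A.9). Hence, for small $\eta$ and large $M$,
$$-u_i\hat y_i\ge(\eta-C\eta^2)u_i^2+|y_i|(|u_i|-C|y_i|/n)\ge\eta u_i^2/2 .$$
Thus $|u_i|\le2|\hat y_i|/\eta$.

(c) The bound on $\|A\zeta\|$ follows from (A.8) and (P1). For $Z_+=(Z,\zeta)$, (P1) also gives $\sum_I|(Z_+\lambda)_i|\ge n\|\lambda\|/C$. By the support function argument, there is a vector $d$ supported on $I$ with $Z_+^\top d=Z_+^\top u$ and $\|d\|_\infty\le C|u^\top\zeta|/n$. If $|u^\top\zeta|\le n/C$, then $v-(d,0,0)$ is feasible for the enlarged minimization problem. Since $\phi'(v_i)=-y_i$ and $y^\top d=y^\top u=0$, its cost is at most $L_a(V)+C\|d\|^2$.

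Next, $\delta=DJx$ for some $x\in V+(u^\top\zeta/\|A\zeta\|^2)\zeta$. Thus $\sum\delta_i=u^\top x=\|\delta\|^2$, and
$$\Psi_a(y+x)=L_a(V)+\sum\log(1+\delta_i).$$
The vector with entries $v_i(1-\delta_i)$ is feasible for the enlarged minimization problem, because $\delta\perp DJV$ and $\delta^\top DJ\zeta=u^\top\zeta$. By (A.2), the gap between these two trial values is $\sum\phi(1-\delta_i^2)\le\sum\delta_i^4$. Expanding the logarithm proves (c).

(d) Only (b) needs comment. Repeat its proof for the objective $\sum(x_j-x_j^2/2)$, with maximizer $y=P_V\mathbf 1$ and $I=\{j:|y_j|\le C\}$. Here $|y_i|\le\sqrt n$, and $y_i$ and $u_i=1-y_i$ have opposite signs when $|u_i|>1$. ∎

### Proof of Theorem 1

Steps 1–3 treat Gaussian data with nonrandom $a$. Steps 4 and 5 remove the Gaussian assumption, and Step 6 replaces $a$ by $s/r$.

By Lemma A.2, it suffices to work along a subsequence on which $\alpha,\gamma,\tau,m/\alpha,\nu/\alpha$, and $\varepsilon^2/\alpha$ converge. Put $f=\alpha^2/(2\gamma)$ and
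$$k_1=\lim\frac{\tau m}\alpha,\quad k_2=\lim\frac{m^2}{\gamma\alpha},\quad \sigma_0^2=\lim\frac{\operatorname{Var}H-2c_nf^2}{\alpha^2},\quad \sigma_R^2=\frac1{2c(1-c)}.$$
For fixed $t_1,t_2$, let $\tilde a=ae^{t_1/\sqrt n}$ and $\Theta=I_n+(e^{t_2/\sqrt n}-1)\mathbf 1\mathbf 1^\top/n$. Define
$$X(t_1,t_2)=\frac{L_{\tilde a}(\Theta V)-B}{\alpha\sqrt n},\qquad R=\sqrt n\log\frac r{r_0}.$$

**Step 1 (an auxiliary problem).** Let $g\sim N(0,I_n)$ and fix $t_3$. Put $\varrho^2=n-p+t_3\sqrt n$ and $\varrho_*^2=\|g\|^2-\varrho^2$, and let
$$\mathcal M=\max\{\Psi_{\tilde a}(\Theta y):g^\top y\ge\varrho\|y\|\}.$$
We prove that
$$\mathcal M=\sum_iH(g_i)+f\varrho_*^2+n\tau m+h_a(m)+\sqrt n\Big(\frac{m^2}\gamma t_2-\tau mt_1\Big)+O_p(\alpha).\tag{A.10}$$
All coordinate perturbations below are $O_p(\alpha n^{-1/2})(1+|g_i|)$, while $1+Y(g_i)$ and its reciprocal are at most $C(1+|g_i|)$. The second-order Taylor remainders therefore sum to $O_p(\alpha^2)$.

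For the lower bound, take $y_i=Y(g_i)+\alpha\theta_0+\alpha\theta(g_i-\bar g)$. Choose $\theta_0=O_p(n^{-1/2})$ so that $\Theta y$ has mean $\tilde m=ma/\tilde a$. By (2.2), uniformly for small $\theta$,
$$(g^\top y-\varrho\|y\|)/(n\alpha)=c_n\theta+O_p(n^{-1/2}+\theta^2).$$
So some $\theta=O_p(n^{-1/2})$ gives $g^\top y=\varrho\|y\|$.

The function $x\mapsto\log(1+x)-\tau x+(\alpha g_ix-x^2/2)/\gamma$ is stationary at $Y(g_i)$, with value $H(g_i)+fg_i^2$. Moreover,
$$(\alpha g^\top y-\|y\|^2/2)/\gamma=f\varrho^2-(\|y\|-\alpha\varrho)^2/(2\gamma)=f\varrho^2+O_p(\alpha^2).$$
Hence
$$\sum\{\log(1+y_i)-\tau y_i\}=\sum H(g_i)+f\varrho_*^2+O_p(\alpha^2).$$
Replacing $y$ by $\Theta y$ adds $\sqrt n\,t_2mEU+O_p(\alpha^2)$. The remaining part of $\Psi_{\tilde a}(\Theta y)$ is
$$n\tau\tilde m+h_{\tilde a}(\tilde m)=n\tau m+h_a(m)-\sqrt n\,\tau mt_1+O(\alpha).$$
This proves the lower bound.

For the upper bound, take $u_i=U(g_i)+\alpha\theta g_i$. By (A.6),
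$$(g^\top u+\varrho_*\|u\|)/(n\alpha)=(1-c_n)\theta+O_p(n^{-1/2}+\theta^2),$$
so this vanishes for some $\theta=O_p(n^{-1/2})$. Since $\varrho^2+\varrho_*^2=\|g\|^2$, comparing angles with $g$ shows that $u^\top y\le0$ for every feasible $y$.

Let $v=(\tau\mathbf 1+\Theta^{-1}u,\tilde v_+,\tilde v_-)$, with $\tilde v_\pm$ as in (A.4). Its entries are positive with probability tending to one. The last equation in (2.2) gives $\Theta J_{\tilde a}^\top v=u$. By (A.2), $\mathcal M\le\sum\phi(v_i)$.

The function $x\mapsto\phi(\tau+x)+\alpha g_ix+\gamma x^2/2$ is stationary at $U(g_i)$, with value $H(g_i)$. Also
$$\alpha g^\top u+\gamma\|u\|^2/2=-f\varrho_*^2+(\gamma\|u\|-\alpha\varrho_*)^2/(2\gamma)=-f\varrho_*^2+O_p(\alpha^2).$$
Thus $\sum\phi(\tau+u_i)=\sum H(g_i)+f\varrho_*^2+O_p(\alpha^2)$. Since $\phi'(\tau+U)=-Y$, replacing $u$ by $\Theta^{-1}u$ adds $\sqrt n\,t_2mEU+O_p(\alpha^2)$. Finally,
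$$\phi(v_+)+\phi(v_-)=n\tau m+h_a(m)=O(n\alpha),\qquad am(v_+-v_-)=n\tau m+O(\alpha).$$
Together with (A.4), this proves (A.10).

The first four terms of (A.10) have total expectation $B-ft_3\sqrt n$. Also $\operatorname{Cov}(H,G^2)=\alpha E(GU)=-2c_nf$. Put $f_0=\lim f/\alpha$ and $\mu_0=k_2t_2-k_1t_1$. Lyapunov's theorem gives
$$(\mathcal M-B)/(\alpha\sqrt n)\xrightarrow{d}N\big(\mu_0-f_0t_3,\ \sigma_0^2+2(1-c)f_0^2\big).\tag{A.11}$$

**Step 2 (Gaussian data).** Here $V$ is uniformly distributed. For fixed $x$, the set
$$\{y:\Psi_{\tilde a}(\Theta y)\ge B+x\alpha\sqrt n\}$$
is compact, convex, and contained in $\{\bar y>0\}$. Let $\mathcal K$ be the cone it generates, with $\mathcal K=\{0\}$ if it is empty. Let $N$ be as in Lemma A.1. Then $X(t_1,t_2)\ge x$ exactly when $V\cap\mathcal K\neq\{0\}$. The projection of $g$ on $\mathcal K$ has length $\max\{g^\top y:y\in\mathcal K,\|y\|\le1\}$, so
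$$P(\chi^2_N\ge n-p+t_3\sqrt n)=P(\mathcal M\ge B+x\alpha\sqrt n).$$
We pass from $\chi_N^2$ to $N$ as in Goldstein, Nourdin, and Peccati (2017). Note that $\chi^2_N-N=O_p(\sqrt n)$.

Suppose $f_0>0$, in which case $\sigma_0>0$. By (A.11), $(\chi^2_N-n+p)/\sqrt n$ is asymptotically normal with mean $(\mu_0-x)/f_0$ and variance $\sigma_0^2/f_0^2+2(1-c)$. Hence $N/n\to1-c$ in probability. Conditionally on $N$, $(\chi^2_N-N)/\sqrt n$ is therefore asymptotically $N(0,2(1-c))$. Dividing characteristic functions gives
$$(N-n+p)/\sqrt n\xrightarrow{d}N\big((\mu_0-x)/f_0,\ \sigma_0^2/f_0^2\big).$$

If $f_0=0$, then $\alpha\to0$ and $\sigma_0=0$. In this case $(N-n+p)/\sqrt n$ tends in probability to $+\infty$ for $x<\mu_0$, and to $-\infty$ for $x>\mu_0$. In both cases Lemma A.1 yields
$$X(t_1,t_2)\xrightarrow{d}N(k_2t_2-k_1t_1,\ \sigma_0^2).\tag{A.12}$$

**Step 3 (the joint law for Gaussian data).** The variable $(n-p)T^2/\{p(n-1)\}$ has the $F(p,n-p)$ law. By Stirling's formula, the density $\pi_n$ of $R$ converges locally uniformly, and hence in $L^1$, to the $N(0,\sigma_R^2)$ density.

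Almost surely, $V$ is spanned by $V_0=V\cap\mathbf 1^\perp$ and $r\mathbf 1/\sqrt{n-1}+w$, where $w$ is a unit vector orthogonal to $\mathbf 1$ and $V_0$. Invariance under the orthogonal maps fixing $\mathbf 1$ shows that $(V_0,w)$ is independent of $r$. The map $\Theta$ fixes $(V_0,w)$ and replaces $R$ by $R+t_2$. Therefore
$$Ee^{\mathrm i\theta X(0,t_2)}=E\big\{e^{\mathrm i\theta X(0,0)}\pi_n(R-t_2)/\pi_n(R)\big\}.$$
By (A.12), every weak limit point $(X_*,R_*)$ of $(X(0,0),R)$ satisfies
$$E\exp\{\mathrm i\theta X_*+t_2R_*/\sigma_R^2-t_2^2/(2\sigma_R^2)\}=\exp(\mathrm i\theta k_2t_2-\theta^2\sigma_0^2/2)$$
for all $\theta$ and $t_2$. Consequently,
$$(X(0,0),R)\xrightarrow{d}N\left(0,\begin{pmatrix}\sigma_0^2&k_2\sigma_R^2\\k_2\sigma_R^2&\sigma_R^2\end{pmatrix}\right).\tag{A.13}$$

**Step 4 (adding one column).** Fix $p-1$ columns satisfying (P1) and (P2). Let $\zeta$ have independent entries whose laws are among those of the $z_{ij}$ and $N(0,1)$. Let $\varpi(t)$ be the supremum of $E(|z|^3;|z|>t)$ over these laws. Then $\varpi(t)\to0$ as $t\to\infty$.

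In the notation of Lemma A.4, set
$$b_1=u/(\varepsilon\sqrt n),\quad A_1=A,\qquad A_2=I_n-P_V,\quad b_2=A_2\mathbf 1/\sqrt n.$$
For $j=1,2$, let $\xi_j=b_j^\top\zeta$ and $q_j=\|A_j\zeta\|^2/n$, and write $|\xi|=|\xi_1|+|\xi_2|$. Choose a bounded function $\chi$ with two bounded derivatives such that $\chi(x)=1/x$ for $x\ge1/C$, where $C$ is as in Lemma A.4. With $w=A_1\zeta$, put
$$F_j=\tfrac12\xi_j^2\chi(q_j),\qquad \delta=\frac{\varepsilon\xi_1\chi(q_1)w}{\sqrt n},\qquad \Lambda=\frac1{3\varepsilon^2}\sum\delta_i^3 .$$

Let $\Delta_1$ and $\Delta_2$ be the increments of $L_a/\varepsilon^2$ and $n\rho/2$ when $\zeta$ is added. Let $\mathcal E$ be the event that the enlarged matrix satisfies (P1) and $|u^\top\zeta|\le n/C$. Outside $\mathcal E$, redefine $\Delta_1=F_1+\Lambda1\{\|\delta\|_\infty\le1/2\}$ and $\Delta_2=F_2$. Then, for every $\zeta$, we have $\Delta_2=F_2$, $|\Delta_j|\le C\xi_j^2$, and
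$$|\Delta_1-F_1-\Lambda|\le C\Lambda_*,\qquad \Lambda_*=n^{-3/2}(1+|\xi|)^6\sum_i|w_i|^3\min(1,|w_i|/\sqrt n).\tag{A.14}$$
For $\|\delta\|_\infty\le1/2$, this follows from Lemma A.4(c). Otherwise, use $\|\delta\|^2\le C\varepsilon^2\xi_1^2$ to bound the left side by $C\xi_1^2\|\delta\|_\infty^3\min(1,\|\delta\|_\infty)\le C\Lambda_*$.

Put $\beta_i=|b_{1i}|+|b_{2i}|$, $\mathcal A=\{\max_i\beta_i|\zeta_i|\le1\}$, and $\omega=\sum_i\beta_i^3\varpi(1/\beta_i)$. A union bound and independence give
$$E(1+|\xi|^2;\mathcal A^c)\le C\omega\le C\|\beta\|_\infty.\tag{A.15}$$
We need three further estimates.

*(i) $E(e^{|\xi|};\mathcal A)\le C$, and the variables $e^{|\xi|}|w_i|^31_{\mathcal A}$ satisfy $\sup E(e^{|\xi|}|w_i|^3;\mathcal A,|w_i|>t)\to0$ as $t\to\infty$.*

Let $[x]$ denote $x$ clipped to $[-1,1]$. Then $e^{|\xi|}1_{\mathcal A}$ is at most the sum of the four products $\prod_l\exp[b_l\zeta_l]$ with $b=\pm b_1\pm b_2$. Each factor has expectation at most $1+Cb_l^2$, so each product has bounded expectation.

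Tilt the law of $\zeta$ by one of these products. The coordinates remain independent, with density ratios at most $e^2$ and means $O(|b_l|)$. The rows of $A_1$ have bounded norm, so the tilted mean of $w_i$ is bounded. Now (UI) applies under the tilted law, and (i) follows. In particular,
$$E(\Lambda_*;\mathcal A)=o(n^{-1/2}),\qquad E\{(1+|\xi|^2)(|\Lambda|+\Lambda_*);\mathcal A\}=O(n^{-1/2}).\tag{A.16}$$

*(ii) $EF_j=\|b_j\|^2/(2Eq_j)+o(n^{-1/2})$.*

Drop the index $j$. Write $q=q^d+q^o$ for the diagonal and off-diagonal parts of the quadratic form. Two applications of Burkholder's inequality give $\|q^o\|_3\le Cn^{-1/2}$.

Let $\eta_n=\sup E\{z^2\min(1,z^2/n)\}$, which is $o(n^{-1/2})$. Split each $\zeta_i^2$ at level $n$. This writes $q^d-Eq$ as a centered term of variance $O(\eta_n)$ plus a centered term of $L^1$ norm $O(\eta_n)$. Hence $q^d-Eq\to0$ in probability, and $E\chi(q^d)=\chi(Eq)+O(\eta_n)$.

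Deleting the $i$th term of $q^d$ shows that $E\zeta_i^2\chi(q^d)=E\chi(q^d)+O(\eta_n+1/n)$. For $i\ne l$, the mixed difference obtained by deleting terms $i$ and $l$ is at most $C\zeta_i^2\zeta_l^2/n^2$ in modulus. So $E\zeta_i\zeta_l\chi(q^d)=O(n^{-2})$. Summing gives
$$E\xi^2\chi(q^d)=\|b\|^2/Eq+o(n^{-1/2}).$$
Finally,
$$\chi(q)-\chi(q^d)=\chi'(Eq)q^o+O\{|q^o|\min(1,|q^o|+|q^d-Eq|)\}.$$
Here $E\xi^2q^o=2n^{-1}\sum_{i\ne l}(A^\top A)_{il}b_ib_l=O(1/n)$. After multiplication by $\xi^2$, the remainder has expectation $o(n^{-1/2})$, by Hölder's inequality and uniform integrability of $|\xi|^3$. This proves (ii).

*(iii) If $\|\beta\|_\infty\to0$, then $E(\Lambda;\mathcal A)=o(n^{-1/2})$.*

Since $\|A_1b_1\|\le C$, all but $O(\sqrt n)$ indices satisfy $|\operatorname{Cov}(\xi_1,w_i)|\le n^{-1/4}$. For such $i$, consider the coordinates $l$ with $|(A_1)_{il}|>\|\beta\|_\infty^{1/2}$. There are at most $C/\|\beta\|_\infty$ of them, so they contribute $o(1)$ to $\operatorname{Var}\xi_1$ and to the covariance. The bivariate Lindeberg theorem applies to the other coordinates.

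Thus, in every limit law of $(\xi_1,w_i)$, the first component is centered normal and independent of the second. By (i), the variables $\xi_1^3w_i^31_{\mathcal A}$ are uniformly integrable. Also $q_1-Eq_1\to0$ in probability and $P(\mathcal A)\to1$. Hence $E\{\xi_1^3\chi(q_1)^3w_i^3;\mathcal A\}\to0$ uniformly over these $i$. The same expectation is bounded for the other indices, and (iii) follows.

Now fix $\theta_1,\theta_2$, and put $\Delta=\sum\theta_j\Delta_j$ and $F=\sum\theta_jF_j$. Let $F_0=\sum\theta_j(b_j^\top g)^2/(2Eq_j)$ with $g\sim N(0,I_n)$. The law of $F_0$ does not depend on that of $\zeta$. If $\|\beta\|_\infty\to0$, the Lindeberg theorem and (i) give $E(F^2;\mathcal A)=EF_0^2+o(1)$.

Expand $e^{\mathrm i\Delta/\sqrt n}$ to second order on $\mathcal A$. On $\mathcal A^c$, use $e^{\mathrm i\Delta/\sqrt n}=1+\mathrm iF/\sqrt n+O(|\xi|^2/\sqrt n)$. By (A.14)–(A.16), (ii), and (iii),
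$$Ee^{\mathrm i\Delta/\sqrt n}=1+\frac{\mathrm iEF_0}{\sqrt n}-\frac{EF_0^2}{2n}+O\Big(\frac\omega{\sqrt n}\Big)+\frac{\epsilon_n}n.\tag{A.17}$$
Here $\epsilon_n$ is uniformly bounded. It tends to zero along every sequence of fixed columns and entry laws for which $\|\beta\|_\infty\to0$.

**Step 5 (universality).** Following Lindeberg's method, replace the columns of $Z$ by Gaussian columns one at a time. At each stage, condition on the other $p-1$ columns.

By Lemma A.3 and $E|\xi_1|^3\le C$, the probability that these columns violate (P1) or (P2), or that $\mathcal E$ fails, is $O(n^{-3/2})$. Set $\beta=0$ when (P1) or (P2) fails. Lemma A.4(b),(d) and (UI) show that the variables $(\sqrt n\beta_i)^3$ are uniformly integrable over all $n$, $i$, and stages. Hence $E\omega=o(n^{-1/2})$ and $\|\beta\|_\infty\to0$ in probability, uniformly over the stages.

By (A.17), each replacement changes
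$$E\exp\{\mathrm i(\theta_1L_a/\varepsilon^2+\theta_2n\rho/2)/\sqrt n\}$$
by $o(1/n)$, uniformly. The total change is $o(1)$. The same argument applies with $\tilde a$ in place of $a$. By (A.3) and the delta method, (A.13) and the case $t_2=0$ of (A.12) hold under Conditions 1–3.

In particular, $\rho\to c$ in probability. Together with (P1), this shows that $W(\mu)$ is defined with probability tending to one.

**Step 6 (the random distance).** Write $X(t)=X(t,0)$. Apply (A.4) to the optimal $v$ at the parameter $ae^{t/\sqrt n}$, leaving $v_1,\dots,v_n$ unchanged. This gives a random function $k(t)$ such that
$$X(t')\le X(t)-(t'-t)k(t)+C(t'-t)^2/\sqrt n,\qquad |t|,|t'|\le\sqrt n/C.\tag{A.18}$$
Taking $t=0$ and $t'=\pm1$ shows that $k(0)=O_p(1)$.

Let $\hat t=O_p(1)$ be any random sequence. By (A.18), $X(\hat t)$ is bounded above in probability. For fixed $M$, (A.18) also gives
$$(\pm M-\hat t)\{k(\hat t)-k_1\}\le X(\hat t)+k_1\hat t-\{X(\pm M)\pm k_1M\}+o_p(1).$$
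The last expression in braces has the limit law $N(0,\sigma_0^2)$ for every $M$. Letting $M\to\infty$ after $n\to\infty$ shows that $k(\hat t)\to k_1$ in probability. In particular, $k(0)\to k_1$. Applying (A.18) in both directions between $0$ and $\hat t$ yields
$$X(\hat t)=X(0)-k_1\hat t+o_p(1).$$

Since $s/r=ae^{-R/\sqrt n}$, we take $\hat t=-R$ and obtain
$$\frac{W(\mu)-2B}{2\alpha\sqrt n}=\{X(0)-k_2R\}+(k_1+k_2)R+o_p(1).$$
By (A.13), the two terms are asymptotically independent and normal. The first has limiting variance $\sigma_0^2-k_2^2\sigma_R^2=\lim\nu^2/\alpha^2$. By (A.6), $k_1+k_2=\lim m(1-\tau m)/\alpha>0$. The total limiting variance is therefore $\lim\sigma^2/\alpha^2>0$.

As $\mathcal T_n=R/\sigma_R+o_p(1)$, this proves (2.3) and the joint limit. By Lemma A.2, $\nu/\sigma\to0$ if and only if $s\to\infty$, which gives the last assertion. ∎

### Proof of Proposition 1

Let $z_{ij}$ be proportional to $g_{ij}+M\epsilon_{ij}$, where $M=\sqrt n\log n$ and all variables are independent. Here $g_{ij}\sim N(0,1)$, and $\epsilon_{ij}$ equals $\pm1$ with probability $n^{-3/2}/2$ each and is zero otherwise. All moments of order $q<3$ are bounded. Call $(i,j)$ a spike if $\epsilon_{ij}\neq0$. There are $c\sqrt n\{1+o_p(1)\}$ spikes, and all but $O_p(1)$ of them are isolated, that is, alone in their row and column.

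Let $V_0$ be spanned by the columns without spikes, and let $y$ maximize $\Psi_a$ on $V_0$. By Lemma A.4(c), restoring the Gaussian parts of the missing columns one at a time increases $L_a$ by $O_p(\sqrt n)$. Since $h_a\le C$, (A.12) gives
$$\sum\log(1+y_i)\ge B-O_p(\sqrt n).$$
Lemma A.4(a),(b) gives $\sum_{i\le n}v_i^2=O_p(n)$ and $\max_{i\le n}v_i=O_p(\sqrt{\log n})$.

Let $b=\sqrt{\log n}$. Sum the columns $g_{\cdot j}+M\epsilon_{\cdot j}$ over the isolated spikes $(i,j)$, with coefficients $b\epsilon_{ij}/M$. This gives a vector $x=b\sum e_i+\zeta\in V$, where the sum runs over their rows. Given the spikes, $\zeta$ is independent of $y$ and has i.i.d. centered normal entries of variance $O_p(n^{-1/2}/\log n)$. By Taylor's formula, adding $\zeta$ changes $\sum\log(1+y_i)$ by $o_p(\sqrt n)$.

Only a fraction $O(b^{-1/2})$ of the rows have $1+y_i>\sqrt b$. Given $y$, the row of each spike is uniformly distributed. Thus all but $o_p(\sqrt n)$ of the isolated spikes increase the sum by at least $(\log b)/3$, and none decreases it. Hence
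$$n^{-1/2}\Big\{\sum\log(1+y_i+x_i)-B\Big\}\to\infty\quad\text{in probability}.$$

It remains to control the pseudo-observations. Take $c$ small. By the Vapnik–Chervonenkis inequality for half-spaces, with probability tending to one every unit $\lambda$ has $\min_i\sum_jg_{ij}\lambda_j<-1$. The coefficient vector of $y$ then has norm less than one. The vector of Gaussian column means has squared norm tending to $c$, so $0\le\bar y\le1$ with probability tending to one.

Also $\bar x=o_p(1)$, and $r\ge r_0-o_p(1)$ because $V\supset V_0$. With $s=\sqrt c/4$, it follows that $h_{s/r}(\bar y+\bar x)=O_p(1)$. Now use $W(\mu)\ge2\Psi_{s/r}(y+x)$ and $\sigma\asymp1$. ∎

### Proof of Theorem 2

Let $\hat a=s/r$, so that $\ell=(n+2)/\hat a$ and $\varsigma=4r^2L_{\hat a}/\ell^2$. By (A.1), $L_{\hat a}\le\max_{0\le x<1}F(x)$, where
$$F(x)=\ell x-\psi(-x)-\psi\{(1+2/\hat a)x\}\le\ell x+\log(1-x^2)\le\frac{\ell^2}4-\Big(x-\frac\ell2\Big)^2-\frac{x^4}2 .$$
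Considering $x\le\ell/4$ and $x>\ell/4$ separately proves (2.4).

Now let $s/n\to\infty$, so that $\ell\to0$. The maximizer $x_*$ of $F$ is at most $\ell$. The vector $y=x_*P_V\mathbf 1/(\hat a\rho)$ has mean $x_*/\hat a$ and
$$\|y\|^2=nx_*^2/(\hat a^2\rho)=O(\ell^3/\hat a).$$
By (A.1), $L_{\hat a}=F(x_*)+O(\ell^3/\hat a)$. On $[0,\ell]$,
$$F(x)=\ell x-(1+2/\hat a)x^2-x^4/2+O(\ell^2/\hat a^2+\ell^3/\hat a+\ell^5).$$
Maximizing gives $4L_{\hat a}/\ell^2=1-(2/\hat a+\ell^2/8)\{1+o(1)\}$, which is (2.5). ∎

### Proof of Corollary 1

Theorem 1 gives $\mathcal T_n\xrightarrow{d}N(0,1)$. If $s/n^{5/4}\to\infty$, then $\sqrt n(r^2-\varsigma)=o_p(1)$ by (2.5), and the normal limit follows.

Otherwise $s\le Mn^{5/4}$ along a subsequence, for some $M$. By (2.4), along this subsequence $\sqrt n(r^2-\varsigma)$ exceeds a positive constant with probability tending to one. The limit therefore cannot be $N(0,1)$. ∎

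## References

Amelunxen, D., Lotz, M., McCoy, M. B. and Tropp, J. A. (2014). Living on the edge: phase transitions in convex programs with random data. *Inf. Inference* **3**, 224-294.

Chen, B., Pan, G., Yang, Q. and Zhou, W. (2015). Large dimensional empirical likelihood. *Statist. Sinica* **25**, 1659-1677.

Chen, J., Variyath, A. M. and Abraham, B. (2008). Adjusted empirical likelihood and its properties. *J. Comput. Graph. Statist.* **17**, 426-443.

Chen, S. X., Peng, L. and Qin, Y. L. (2009). Effects of data dimension on empirical likelihood. *Biometrika* **96**, 711-722.

Cui, X., Li, R., Yang, G. and Zhou, W. (2020). Empirical likelihood test for a large-dimensional mean vector. *Biometrika* **107**, 591-607.

El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. *Proc. Natl. Acad. Sci. USA* **110**, 14557-14562.

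Emerson, S. and Owen, A. (2009). Calibration of the empirical likelihood method for a vector mean. *Electron. J. Statist.* **3**, 1161-1192.

Goldstein, L., Nourdin, I. and Peccati, G. (2017). Gaussian phase transitions and conic intrinsic volumes: Steining the Steiner formula. *Ann. Appl. Probab.* **27**, 1-47.

Hjort, N. L., McKeague, I. W. and Van Keilegom, I. (2009). Extending the scope of empirical likelihood. *Ann. Statist.* **37**, 1079-1111.

Livshyts, G. V. (2021). The smallest singular value of heavy-tailed not necessarily i.i.d. random matrices via random rounding. *J. Anal. Math.* **145**, 257-306.

Louart, C. (2026). A central limit theorem for regularized M-estimators. arXiv:2608.15034.

Lyubarskii, Y. and Vershynin, R. (2010). Uncertainty principles and vector quantization. *IEEE Trans. Inform. Theory* **56**, 3491-3501.

McCoy, M. B. and Tropp, J. A. (2014). From Steiner formulas for cones to concentration of intrinsic volumes. *Discrete Comput. Geom.* **51**, 926-963.

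Mendelson, S. (2015). Learning without concentration. *J. ACM* **62**, Article 21.

Montanari, A. and Saeed, B. (2022). Universality of empirical risk minimization. arXiv:2202.08832.

Owen, A. B. (1990). Empirical likelihood ratio confidence regions. *Ann. Statist.* **18**, 90-120.

Pan, G. M. and Zhou, W. (2011). Central limit theorem for Hotelling's $T^2$ statistic under large dimension. *Ann. Appl. Probab.* **21**, 1860-1910.

Rudelson, M. and Vershynin, R. (2008). The Littlewood-Offord problem and invertibility of random matrices. *Adv. Math.* **218**, 600-633.

Shen, X. and Xu, L. (2026). An improved dimensional growth rate for empirical likelihood. arXiv:2612.22418.

Thrampoulidis, C., Abbasi, E. and Hassibi, B. (2018). Precise error analysis of regularized M-estimators in high dimensions. *IEEE Trans. Inform. Theory* **64**, 5592-5628.

Tsao, M. (2004). Bounds on coverage probabilities of the empirical likelihood ratio confidence regions. *Ann. Statist.* **32**, 1215-1221.
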